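\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Recovering a Gaussian distribution from the odd part\\ of the law of its minimum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X=(X_1,X_2,X_3)$ be centered Gaussian with non-singular covariance matrix $\Sigma$. Restrepo, Marin and Solano showed that if $\Sigma^{-1}\mathbf{1}>0$, then the law of $\min(X_1,X_2,X_3)$ determines $\Sigma$ up to permutation. We give a short proof of their theorem. It rests on the fact that the range of three numbers is half the sum of their mutual distances, which turns the odd part of the moment generating function of the minimum into a sum of six one-dimensional integrals.
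\end{abstract}

\section{Introduction}

We write $X\sim\mathcal{N}(0,\Sigma)$ when $X=(X_1,X_2,X_3)$ is a \emph{centered Gaussian vector} with \emph{covariance matrix} $\Sigma$, so that $\Sigma_{ij}=E(X_iX_j)$. Its smallest and largest components are denoted by $X_{\min}$ and $X_{\max}$. We put $\mathbf{1}=(1,1,1)^t$ and read inequalities between vectors componentwise.

Relabeling the components of $X$ does not change $X_{\min}$. Is this the only information about $\Sigma$ that the law of $X_{\min}$ loses? Restrepo, Marin and Solano \cite[Theorem 6]{RMS} showed that the answer is yes when $\Sigma^{-1}\mathbf{1}>0$. Our aim is to give a simpler, self-contained proof of that theorem.

Identification problems of this type go back to Anderson and Ghurye \cite{AG} in econometrics and to Basu and Ghosh \cite{BG} in the theory of competing risks. Common correlations are treated in \cite{EM,DaiM}, and negative correlations in \cite{DM}; see also \cite{BM} and the survey \cite{M}. The proof in \cite{RMS}, which is the only one we know under the hypothesis $\Sigma^{-1}\mathbf{1}>0$, begins by writing the tail of $X_{\min}$ as the Gaussian measure of a translated cone. A large deviation estimate and two Laplace inversions then produce the circular transform of a triangular section of the cone. The triangle is recovered from this transform by a Wronskian computation and a decomposition with three cases.

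We owe to \cite{RMS} the plan of expanding a known function in six terms from a linearly independent family, checking that they do not cancel, and rebuilding the unknown from six pairs of numbers. The new point is that such an expansion can be written down at once for $E\sinh(sX_{\min})$, because this function involves the components of $X$ only two at a time. The cone, the large deviations and the circular transform are therefore not needed. Independence is proved by looking at one singularity, and the six pairs are reassembled by a counting argument with no cases. Moreover, the expansion is valid for every covariance matrix. So, while the reconstruction in \cite{RMS} takes place among matrices satisfying the hypothesis, the proof below separates $\Sigma$ from all competitors, singular ones included.

Section \ref{sec:prelim} introduces the six pairs. In Section \ref{sec:main} we obtain the expansion and prove the theorem. Section \ref{sec:indep} supplies the proof of the independence statement, Lemma \ref{lem:indep}.

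\section{Preliminaries}\label{sec:prelim}

\subsection{The six pairs of a covariance matrix}

Let $X\sim\mathcal{N}(0,\Sigma)$, where $\Sigma$ may be singular. We regard $X_1,X_2,X_3$ as points of the Euclidean space that they span, with inner product $\langle U,V\rangle=E(UV)$.

\begin{definition}
For $i\ne j$ let
\[
v_i:=\|X_i\|^2=\Sigma_{ii},\qquad d_{ij}:=\|X_i-X_j\|,\qquad
a_{ij}:=\frac{\langle X_i,X_i-X_j\rangle}{d_{ij}},
\]
with $a_{ij}:=0$ if $d_{ij}=0$. We denote by $A(\Sigma)$ the list of the six pairs $(v_i,a_{ij})$, $i\neq j$.
\end{definition}

Throughout, \emph{lists} are unordered and their entries are counted with multiplicity. In particular, $A(\Sigma)$ does not depend on the labeling of the components.

Since $a_{ij}d_{ij}=v_i-\Sigma_{ij}$ and $a_{ij}+a_{ji}=d_{ij}$, we have
\begin{equation}\label{eq:sigma}
\Sigma_{ij}=v_i-a_{ij}^2-a_{ij}a_{ji}.
\end{equation}
As $\Sigma_{ij}=\Sigma_{ji}$, we may therefore define $u_1,u_2,u_3$ by
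\begin{equation}\label{eq:u}
u_k:=v_i-a_{ij}^2=v_j-a_{ji}^2,\qquad \{i,j,k\}=\{1,2,3\}.
\end{equation}

\subsection{Angles and signs}

The hypothesis of the theorem will be used only through the next lemma.

\begin{lemma}\label{lem:signs}
If $\Sigma$ is non-singular and $\Sigma^{-1}\mathbf{1}>0$, then
\begin{enumerate}
\item[(i)] at most one of the six numbers $a_{ij}$ is zero;
\item[(ii)] $A(\Sigma)$ does not contain both $(v,a)$ and $(v,-a)$ with $a\neq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p$ be the multiple of $\Sigma^{-1}\mathbf{1}$ whose entries add up to $1$. Then $p>0$, so $S:=\sum_i p_iX_i$ is an interior point of the non-degenerate triangle $X_1X_2X_3$. Since $\langle S,X_i\rangle=(\Sigma p)_i$ does not depend on $i$, the vector $S$ is perpendicular to the plane of this triangle. Hence, if $r_i:=\|X_i-S\|>0$ and $\theta_{ij}$ is the angle $\angle SX_iX_j$,
\[
v_i=\|S\|^2+r_i^2,\qquad a_{ij}=r_i\cos\theta_{ij}.
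\]
The six angles $\theta_{ij}$ are positive and add up to $\pi$, so no two of them add up to $\pi$. But a failure of (i) would give two right angles. A failure of (ii) would give two entries with equal values of $r_i$ and opposite cosines, and so again two angles with sum $\pi$.
\end{proof}

\section{What does the law of $X_{\min}$ say about $\Sigma$?}\label{sec:main}

\subsection{Reduction to two components}

For $v,a\in\mathbb{R}$ define
\[
F_{v,a}(\lambda):=\int_0^a e^{\lambda(v-y^2)}\,dy,\qquad \lambda>0.
\]
This expression is odd and strictly increasing in $a$.

\begin{lemma}\label{lem:expansion}
Let $X\sim\mathcal{N}(0,\Sigma)$, where $\Sigma$ may be singular. For every $s>0$,
\[
-\frac{2\sqrt{2\pi}}{s}\,E\sinh(sX_{\min})=\sum_{(v,a)\in A(\Sigma)}F_{v,a}(s^2/2).
\]
\end{lemma}

\begin{proof}
Twice the range of three numbers is the sum of their mutual distances. Thus
\[
2\left(e^{sX_{\max}}-e^{sX_{\min}}\right)=\sum_{i<j}\left|e^{sX_i}-e^{sX_j}\right|
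=\sum_{i\ne j}\sgn(X_i-X_j)\,e^{sX_i},
\]
where $\sgn 0=0$. Since $X$ and $-X$ have the same law, so do $X_{\max}$ and $-X_{\min}$, and the left side has expectation $-4E\sinh(sX_{\min})$. It remains to check that
\begin{equation}\label{eq:pair}
E\left[\sgn(X_i-X_j)\,e^{sX_i}\right]=s\sqrt{2/\pi}\;F_{v_i,a_{ij}}(s^2/2).
\end{equation}
Both sides vanish if $d_{ij}=0$. Otherwise $G:=(X_i-X_j)/d_{ij}$ is standard normal, and $X_i=a_{ij}G+W$, where $W$ is centered Gaussian with variance $v_i-a_{ij}^2$ and independent of $G$. Completing the square gives $E[\sgn(G)e^{bG}]=e^{b^2/2}E\sgn(G+b)$ for real $b$. So the left side of \eqref{eq:pair} equals
\[
e^{s^2v_i/2}\,E\sgn(G+sa_{ij})=e^{s^2v_i/2}\sqrt{2/\pi}\int_0^{sa_{ij}}e^{-x^2/2}\,dx,
\]
and the substitution $x=sy$ finishes the proof.
\end{proof}

The calculation in \eqref{eq:pair} is the standard one behind the moment generating function of the minimum of two normal variables \cite{C}. As $s\to0$, the lemma reduces to the well-known formula $2\sqrt{2\pi}\,EX_{\max}=d_{12}+d_{13}+d_{23}$.

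To read off the terms of the expansion we use the following fact, proved in Section \ref{sec:indep}.

\begin{lemma}\label{lem:indep}
The functions $F_{v,a}$ with $v\in\mathbb{R}$ and $a>0$ are linearly independent on $(0,\infty)$.
\end{lemma}

\subsection{The main theorem}

\begin{theorem}[Restrepo, Marin and Solano]\label{th:main}
Let $X\sim\mathcal{N}(0,\Sigma)$ and $Y\sim\mathcal{N}(0,\Sigma_0)$ be Gaussian vectors in $\mathbb{R}^3$, where $\Sigma$ is non-singular, $\Sigma^{-1}\mathbf{1}>0$, and $\Sigma_0$ is any covariance matrix. If $X_{\min}$ and $Y_{\min}$ have the same law, then $\Sigma_0=P\Sigma P^t$ for some permutation matrix $P$.
\end{theorem}

\begin{proof}
Write $A=A(\Sigma)$, and use primes for the objects attached to $\Sigma_0$.

\smallskip
\emph{Step 1: the lists $A$ and $A'$ are equal.} By Lemma \ref{lem:expansion},
\begin{equation}\label{eq:equal}
\sum_{(v,a)\in A}F_{v,a}=\sum_{(v,a)\in A'}F_{v,a}.
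\end{equation}
Let $n(v,a)$ be the multiplicity of $(v,a)$ in $A$. As $F_{v,a}$ is odd in $a$, Lemma \ref{lem:indep} gives
\[
n(v,a)-n(v,-a)=n'(v,a)-n'(v,-a)\qquad\text{for all } v,a.
\]
If $(v,a)\in A$ and $a\ne0$, then $n(v,-a)=0$ by Lemma \ref{lem:signs}(ii), so $n'(v,a)\ge n(v,a)$. By Lemma \ref{lem:signs}(i), the lists $A$ and $A'$ thus have a common sublist of five entries. Call the remaining entries $(v,a)$ and $(v',a')$. In each full list, every value occurs an even number of times as a first coordinate, which forces $v=v'$. Now \eqref{eq:equal} reduces to $F_{v,a}=F_{v,a'}$, whence $a=a'$.

\smallskip
\emph{Step 2: matching the labels.} By \eqref{eq:u}, the map $(v,a)\mapsto(v,v-a^2)$ sends $A$ to the list of the six off-diagonal entries of the array
\[
\begin{matrix}
(v_1,u_1)&(v_1,u_2)&(v_1,u_3)\\
(v_2,u_1)&(v_2,u_2)&(v_2,u_3)\\
(v_3,u_1)&(v_3,u_2)&(v_3,u_3)
\end{matrix}
\]
Each $v_i$ and each $u_k$ is used twice off the diagonal. Hence $A$ determines the list $v_1,v_2,v_3$ and the list $u_1,u_2,u_3$, and with them the list of all nine entries. Removing the six off-diagonal entries, we see that $A$ determines the list of the three diagonal entries $(v_k,u_k)$. Since $A=A'$, we can relabel the components of $Y$ so that $v'_k=v_k$ and $u'_k=u_k$ for $k=1,2,3$.

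\smallskip
\emph{Step 3: matching the signs.} Now \eqref{eq:u} gives $a'_{ij}=\pm a_{ij}$ for all $i\neq j$. Both $(v_i,a_{ij})$ and $(v_i,a'_{ij})$ belong to $A=A'$, so $a'_{ij}=a_{ij}$ by Lemma \ref{lem:signs}(ii). By \eqref{eq:sigma}, the relabeled vector $Y$ has covariance matrix $\Sigma$.
\end{proof}

\begin{remark}
\upshape
The proof applies unchanged to every $\Sigma$ with properties (i) and (ii) of Lemma \ref{lem:signs}. These hold, for instance, when the six numbers $a_{ij}^2$ are non-zero and distinct. The $a_{ij}^2$ are rational functions of $\Sigma$, and they are non-zero and distinct at $\Sigma=\operatorname{diag}(1,2,3)$. So the conclusion of Theorem \ref{th:main} also holds for Lebesgue almost every positive definite $\Sigma$, with no sign condition.
\end{remark}

\section{The independence of the functions $F_{v,a}$}\label{sec:indep}

As in \cite[Lemma 9]{RMS}, the question comes down to a linear relation between inverse square roots. We use the uniqueness theorem for the Laplace transform: an integrable function $g$ with compact support and with $\int e^{\lambda x}g(x)\,dx=0$ for all $\lambda>0$ vanishes almost everywhere.

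\medskip
\begin{proof}[Proof of Lemma \ref{lem:indep}]
Suppose that $\sum_m c_mF_{w_m,b_m}=0$, where the sum is finite and non-empty, the pairs $(w_m,b_m)$ are distinct, $b_m>0$ and $c_m\ne0$. Put $\ell_m:=w_m-b_m^2$. The substitution $x=w_m-y^2$ gives
\[
F_{w_m,b_m}(\lambda)=\frac12\int_{\ell_m}^{w_m}\frac{e^{\lambda x}}{\sqrt{w_m-x}}\,dx,
\]
so, by the uniqueness theorem,
\begin{equation}\label{eq:density}
\sum_{m:\ \ell_m<x<w_m}\frac{c_m}{\sqrt{w_m-x}}=0\qquad\text{for almost every }x.
\end{equation}
Let $\ell:=\min_m\ell_m$, $J:=\{m:\ell_m=\ell\}$ and $w:=\min_{m\in J}w_m>\ell$. For $x$ slightly larger than $\ell$, the sum in \eqref{eq:density} is
\[
h(x):=\sum_{m\in J}\frac{c_m}{\sqrt{w_m-x}}.
\]
Being analytic on $(\ell,w)$, the function $h$ therefore vanishes on all of that interval. However, the numbers $w_m$ with $m\in J$ are distinct, because $b_m=\sqrt{w_m-\ell}$ for these $m$. So exactly one term of $h$ is unbounded as $x\uparrow w$, a contradiction.
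\end{proof}

\end{document}
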